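\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\title{Extending Utility Functions with Few Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone function given at $n$ points of $\R^k$, with $k$ fixed, is to
be extended monotonically to the whole space. How many pieces must the
extension have? Chebotarev's explicit formula can require
$\Omega(n^{\lfloor k/2\rfloor})$ pieces for $k\ge4$. For every $\eps>0$
we construct a monotone extension that is affine on each of
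$O(n^{\sqrt{2k}+\eps})$ boxes, and a continuous one that is affine on
each of $O(n^{\sqrt{2k}+1+\eps})$ possibly unbounded simplices. Both are
strictly increasing if the data are. A two-valued function on a Pareto
set shows that $\Omega(n^{\lfloor\sqrt{k/2}\rfloor})$ pieces can be
necessary, even if all semialgebraic pieces of bounded complexity are
allowed. Thus the best possible exponent is of order $\sqrt k$.
\end{abstract}

\section{Introduction}

Let a decision maker assign utilities to $n$ alternatives, each described
by $k$ criteria, in agreement with Pareto dominance. By the theorem of
Chebotarev (2005), these values extend to a strictly increasing function
on $\R^k$. That paper gives a formula for the extension in terms of the
lower and upper monotone envelopes of the data.

The formula divides the space into regions and uses one expression in
each. There can be about $n^{k/2}$ such regions, and, as Chebotarev
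points out, the resulting function need not be continuous. We ask how far
the number of regions can be reduced by choosing a different extension.

The answer is that the exponent can be lowered from order $k$ to order
$\sqrt k$, even with a continuous piecewise linear extension, and no
further. The upper bound is stated in Section~\ref{Smain}. The examples
for the lower bound, given in Section~\ref{SPar}, are functions on Pareto
sets, where monotonicity puts no restriction on the data themselves. The
two exponents differ by a factor that tends to $2$ as $k$ grows.
Section~\ref{Schain} applies the results to the separation of two sets in
a product of chains. The dimension is fixed throughout, and no attempt is
made to control the dependence of constant factors on it.

\section{Notation, definitions, and main results}
\label{Smain}

We order $\R^k$ coordinatewise. A function $f$ on a subset of $\R^k$ is
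\emph{nondecreasing} if $x\le y$ implies $f(x)\le f(y)$. It is
\emph{strictly increasing} if, in addition, $f(x)<f(y)$ whenever $x\le y$
and $x\ne y$. A \emph{Pareto set} is a set of pairwise incomparable
points. The data are a finite nonempty set $P\subset\R^k$ and a function
$f_P:P\to\R$.

A \emph{box} is a product of $k$ intervals of any kind. A
\emph{generalized simplex} is a subset of $\R^k$ defined by at most $k+1$
conditions, each a linear equation or a strict linear inequality. For
lower bounds we admit much more general pieces.

\begin{defn}
A set $Z\subseteq\R^k$ is a \emph{piece of complexity $D$} of
$f:\R^k\to\R$ if the graph of $f$ over $Z$ is defined by a Boolean
combination of at most $D$ polynomial inequalities of degree at most $D$.
We say that $f$ \emph{needs $N$ pieces} of complexity $D$ if every
partition of $\R^k$ into such pieces has at least $N$ members.
\end{defn}

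A box or a generalized simplex on which $f$ is affine is a piece whose
complexity is bounded in terms of $k$. If monotonicity is not required,
any data have an extension that is constant on each of $|P|$ boxes.

The envelopes of the data are
\[
a(x)=\sup\{f_P(y)\mid y\in P,\ y\le x\},\qquad
b(x)=\inf\{f_P(z)\mid z\in P,\ z\ge x\}.
\]
Given $\alpha<\beta$ and a strictly increasing $u_1:\R^k\to(0,1)$, the
extension of Chebotarev (2005) is
\begin{equation}
\label{cheb}
f=\max\bigl\{a,\min\{b,\beta\}-\beta+\alpha\bigr\}(1-u_1)
 +\min\bigl\{b,\max\{a,\alpha\}-\alpha+\beta\bigr\}\,u_1 .
\end{equation}

\begin{prop}
\label{Pform}
Let $k\ge4$, $D\ge1$, and $\alpha<\beta$. There is $c=c(k,D)>0$ such that
for every $n$ there are data on a Pareto set of at most $n$ points for
which the function \eqref{cheb}, with any $u_1$, needs
$c\,n^{\lfloor k/2\rfloor}$ pieces of complexity $D$.
\end{prop}

Our main result shows that in high dimensions most of these pieces can be
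avoided.

\begin{thm}
\label{Tup}
For every $k\ge1$ and $\eps>0$ there is $C=C(k,\eps)$ with the following
property. Let $f_P$ be nondecreasing on a set $P\subset\R^k$ of $n$
points. Then
\begin{itemize}
\item[\rm(a)] $f_P$ has a nondecreasing extension that is constant on
each member of a partition of $\R^k$ into at most
$C\,n^{\sqrt{2k}+\eps}$ boxes;
\item[\rm(b)] $f_P$ has a continuous nondecreasing extension that is
affine on each member of a partition of $\R^k$ into at most
$C\,n^{\sqrt{2k}+1+\eps}$ generalized simplices.
\end{itemize}
If $f_P$ is strictly increasing, then both extensions can be chosen
strictly increasing, with ``constant'' replaced by ``affine''
in~{\rm(a)}.
\end{thm}

The extension is a relaxed form of the envelope $b$. To compute $b(x)$,
one looks for the least valuable data point that dominates $x$. We look
instead for the least valuable \emph{lottery} over the data points that
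nearly dominates $x$. The lottery must pass a family of threshold tests.
It may fail a test with a probability that grows with the amount of
information needed to describe that test. It turns out that the optimal
lottery can be determined from about $\sqrt{2k}\,\log_2n$ bits of
information on the position of $x$ among the data, whereas the full
position takes $k\log_2 n$ bits.

\section{Lower bounds for functions defined on Pareto sets}
\label{SPar}

Every function on a Pareto set is strictly increasing. If the set is
finite, the function is therefore extendible. Nevertheless, two values
are enough to make all its monotone extensions complicated.

\begin{thm}
\label{Tlow}
{\rm(a)} Let $k\ge2$ and $D\ge1$. There is $c=c(k,D)>0$ such that for
every $n$ there are a Pareto set $P\subset\R^k$ of at most $n$ points and
a function $f_P:P\to\{0,1\}$ all of whose nondecreasing extensions need
$c\,n^{\lfloor\sqrt{k/2}\rfloor}$ pieces of complexity $D$.

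{\rm(b)} There is an absolute constant $c_0>0$ such that, for all
sufficiently large $k$, the same holds with the exponent
$c_0\sqrt k/\log k$ even if the pieces are allowed to overlap.
\end{thm}

No continuity is assumed here. Theorems~\ref{Tup} and~\ref{Tlow} together
determine the order of the exponent.

\begin{cor}
\label{Cexp}
Let $N_k(n)$ be the least $N$ such that every strictly increasing
function on at most $n$ points of $\R^k$ has a continuous strictly
increasing extension that is affine on each member of a partition of
$\R^k$ into at most $N$ generalized simplices. For $k\ge2$,
\[
\bigl\lfloor\sqrt{k/2}\bigr\rfloor
\le\liminf_{n\to\infty}\frac{\log N_k(n)}{\log n}
\le\limsup_{n\to\infty}\frac{\log N_k(n)}{\log n}
\le\sqrt{2k}+1 .
\]
\end{cor}

\section{The number of pieces in the context of earlier work}
\label{Scont}

Work on the extension problem in utility theory has concentrated on
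existence. See Chebotarev (2023) for preordered sets, Evren and
H\"usseinov (2021) for continuous extensions, and Ok (2023) for Lipschitz
extensions. For finite data in $\R^k$ existence is easy, and size becomes
the issue.

The size of the envelopes is well understood. A union of $n$ upper
orthants has $O(n^{\lfloor k/2\rfloor})$ corners. This follows from
Scarf's construction and the upper bound theorem for polytopes (Bayer,
Peeva, and Sturmfels, 1998). The union also splits into that many boxes,
and this order is sharp (Kaplan et al., 2008). Proposition~\ref{Pform}
adapts the standard example behind the last statement. For real-valued
data, the same theory in dimension $k+1$ gives the exponent
$\lceil k/2\rceil$ for the graph of $a$. We are not aware of an earlier
general bound on the number of pieces with an exponent $o(k)$. Nor are we
aware of an earlier superlinear lower bound that holds for all monotone
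extensions.

The number of pieces should not be confused with circuit size. The
envelope $a$ is computed by a monotone threshold network with $O(kn)$
gates (Mikulincer and Reichman, 2022).

It is also not enough to find a simple function between $a$ and $b$,
since such a function need not be monotone. In the theory of
classification trees this is the distinction between quasi-monotone and
monotone trees; see Potharst and Feelders (2002). The main difficulty in
Theorem~\ref{Tup} is to make the values on different pieces agree with
the order.

Several ingredients of the proofs are borrowed. The cost function of
Lemma~\ref{Lcost} imitates Kolmogorov complexity. Its construction uses
conditionally independent copies, as in Zhang and Yeung (1998). It also
uses the device of Marx (2013), who makes a nearly submodular function
submodular by adding a concave term. Inequality~\eqref{greedy} is the
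greedy inequality of Edmonds (1970). Stretched grids are taken from Bukh,
Matou\v sek, and Nivasch (2011). The proof of Theorem~\ref{Tlow}(a) uses
the familiar ``tribes'' function and an alternating sum of the kind
applied to decision trees by Jukna et al.\ (1999). Part~(b) rests on a
theorem of Balodis et al.\ (2021).

\section{Separating sets in products of chains}
\label{Schain}

The boxes in Theorem~\ref{Tup}(a) depend only on the order of the
coordinates, so the theorem has a combinatorial form. Let $X$ be a
product of $k$ finite chains. A set $U\subseteq X$ is \emph{increasing}
if $x\in U$ and $x\le y$ imply $y\in U$. Let $\|U\|$ be the number of
minimal elements of $U$ plus the number of maximal elements of
$X\setminus U$.

The increasing set generated by $n$ points has at most $n$ minimal
elements, but its complement can have about $n^{\lfloor k/2\rfloor}$
maximal elements. A separating set can always be chosen to keep both
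numbers small.

\begin{cor}
\label{Csep}
Let $Y,Z\subseteq X$, where $|Y|+|Z|\le n$ and $y\not\le z$ for all
$y\in Y$, $z\in Z$. Then for every $\eps>0$ some increasing set $U$ with
$Y\subseteq U\subseteq X\setminus Z$ satisfies
$\|U\|\le C(k,\eps)\,n^{\sqrt{2k}+\eps}$. For all sufficiently large $k$
and all $n$, there are such $X,Y,Z$ for which every such $U$ satisfies
$\|U\|\ge c(k)\,n^{c_0\sqrt k/\log k}$, where $c(k)>0$.
\end{cor}

Some questions remain open. One is the exact constant in front of
$\sqrt k$. Another is whether the partition in Theorem~\ref{Tup}(a) can
be produced by a decision tree of similar size, and whether it can be
found efficiently; our proof uses a fixed point theorem. Finally,
Theorem~\ref{Tlow} does not cover convex pieces with an unbounded number
of facets.

\section{Proofs}
\label{Sproofs}

We first construct the extension and prove Theorem~\ref{Tup}. The lower
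bounds are independent of this part and come afterwards.

\subsection*{A submodular cost of cells}

Fix positive integers $T$ and $B$, and put $L=TB$ and $G=[0,2^L)^k$. A
\emph{dyadic interval of depth} $s\in\{0,\dots,L\}$ is an interval
$[m2^{L-s},(m+1)2^{L-s})$ with $m$ an integer, $0\le m<2^s$. A
\emph{cell} is a product of $k$ dyadic intervals, its \emph{sides}. The
\emph{depth} of a cell is the vector of the depths of its sides. For
$\xi\in G$, let $Q_j(\xi)$ be the cell of depth $j$ containing $\xi$.

We write $\vee$ and $\wedge$ for coordinatewise maximum and minimum, and
$e_i$ for the unit vectors. A function $\varphi$ of integer vectors is
\emph{submodular} if
$\varphi(j\vee j')+\varphi(j\wedge j')\le\varphi(j)+\varphi(j')$.

\begin{lem}
\label{Lcost}
There is $A=A(k,T)>0$ with the following property. Put
$\delta=(B+A)/(L+A)$. For every nonempty set $S$ of at most $2^L$ integer
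points of $G$, there is a function $K$ on cells such that
\begin{itemize}
\item[\rm(a)] $K(G)=0$, and halving one side of a cell increases $K$ by
an amount in $[0,\delta]$;
\item[\rm(b)] for every $\xi\in G$, the function $j\mapsto K(Q_j(\xi))$
is submodular;
\item[\rm(c)] $K(Q)<1$ whenever $Q$ meets $S$;
\item[\rm(d)] for $s\ge0$, at most $(T+1)^k\,2^{kB+s(L+A)}$ cells have
$K(Q)\le s$.
\end{itemize}
\end{lem}

\begin{proof}
A cell of depth $Bt$, where $t\in\{0,\dots,T\}^k$, will be called a
\emph{coarse cell of type $t$}. If $Z$ is a coarse cell of type at least
$t$, let $Z_t$ be the coarse cell of type $t$ containing it. Put
$H=(T+1)^{2k}+1$. Let $\Delta$ be the compact convex set of probability
measures on the integer points of $G$ that give each point mass at least
$2^{-kL}/H$.

For $\pi\in\Delta$ and types $t,t'$, let $\pi_{t,t'}$ be the measure that
spreads the mass
\[
\pi(Z_t)\,\pi(Z_{t'})/\pi(Z_{t\wedge t'})
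\]
uniformly over the integer points of each coarse cell $Z$ of type
$t\vee t'$. Inside a coarse cell $Y$ of type $t\wedge t'$, these $Z$
correspond bijectively to the pairs of coarse subcells of types $t$ and
$t'$. Hence $\pi_{t,t'}(Y)=\pi(Y)$, and $\pi_{t,t'}$ is a probability
measure.

Let $\nu$ be uniform on $S$. Since $\pi_{0,0}$ is uniform on all integer
points, the continuous map
$\pi\mapsto H^{-1}\bigl(\nu+\sum_{t,t'}\pi_{t,t'}\bigr)$ sends $\Delta$
to itself. By Brouwer's theorem it has a fixed point $\pi$, and then
\begin{equation}
\label{fix}
\pi\ge\nu/H,\qquad \pi\ge\pi_{t,t'}/H\quad\text{for all }t,t'.
\end{equation}

Put $\gamma=\log_2H$, $|t|=\sum_it_i$, and $\chi(t)=|t|(2kT-|t|)$. The
function $\chi$ is nondecreasing and takes values in $[0,k^2T^2]$. For a
coarse cell $Z$ of type $t$, let
\[
K_0(Z)=-\log_2\pi(Z)+\gamma\chi(t).
\]
Let $A=\gamma(k^2T^2+2)$. Define $K(Q)=K_0(\widehat Q)/(L+A)$, where
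$\widehat Q$ is the smallest coarse cell containing $Q$. If $Q$ has depth
$j$, then $\widehat Q$ has type $(\lfloor j_i/B\rfloor)_i$.

(a) Halving a side either leaves $\widehat Q$ unchanged or raises one
coordinate of its type by one. In the second case, \eqref{fix} with
$t'=t$ shows that the mass is multiplied by a factor in $[2^{-B}/H,1]$.
So $K_0$ increases by an amount in $[0,B+A]$.

(b) Rounding commutes with $\vee$ and $\wedge$, so it suffices to
consider $K_0$ on the coarse cells containing $\xi$. For comparable types
$t,t'$ the required inequality is an identity. For incomparable types,
the term $-\log_2\pi$ violates it by at most $\gamma$, by \eqref{fix}. On
the other hand,
\[
\chi(t)+\chi(t')-\chi(t\vee t')-\chi(t\wedge t')
=2\bigl(|t|-|t\wedge t'|\bigr)\bigl(|t'|-|t\wedge t'|\bigr)\ge2 .
\]

(c) If $Q$ meets $S$, then $\pi(\widehat Q)\ge2^{-L}/H$, so
$K_0(\widehat Q)\le L+\gamma+\gamma k^2T^2<L+A$.

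(d) If $K(Q)\le s$, then $\pi(\widehat Q)\ge2^{-s(L+A)}$. There are at
most $2^{s(L+A)}$ such coarse cells of each type. Each of them is
$\widehat Q$ for at most $2^{kB}$ cells $Q$.
\end{proof}

\subsection*{The extension}

Let $f_P$ be nondecreasing and $|P|=n$. Choose an integer $T>3k/\eps$ and
put $B=\lceil T^{-1}\log_2(n+1)\rceil$. Then $n+1\le2^L\le2^T(n+1)$. In
the rest of the proof of Theorem~\ref{Tup}, implied constants depend only
on $k$ and $\eps$.

Let $t_0<t_1<\dots$ be the distinct $i$th coordinates of the points of
$P$. Define $\rho_i:\R\to\R$ by $\rho_i(t_m)=m$, making it affine between
consecutive $t_m$ and constant on the two remaining rays. The map
$\rho(x)=(\rho_i(x_i))_i$ is continuous and nondecreasing. It takes
values in $\Xi=[0,n-1]^k$ and is an order embedding on $P$.

Put $\omega=(n,\dots,n)$ and $S=\rho(P)\cup\{\omega\}$, and take $K$ from
Lemma~\ref{Lcost}. Choose $\theta\in(0,1)$ such that $K\le1-\theta$ on
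all cells meeting $S$. If $f_P(y)$ is the $m$th smallest of the distinct
values of $f_P$, put $W(\rho(y))=(2/\theta)^m$. Put also
$W(\omega)=(2/\theta)^n$. Then $W$ is positive and nondecreasing on $S$.

The \emph{marks} of a dyadic interval $I=[I^-,I^+)$ are its two endpoints
and, if its length exceeds one, its midpoint. All marks are integers. Let
$p(s)=\min\{1,\max\{s,0\}\}$. For $\xi\in\Xi$, let $\M(\xi)$ be the set
of probability measures $\mu$ on $S$ such that
\begin{equation}
\label{LP}
\sum_{i=1}^k\mu\{z\mid z_i<y_i\}\ \le\ K(R)+\sum_{i=1}^kp(y_i-\xi_i)
\end{equation}
for every cell $R=R_1\times\dots\times R_k$ and every choice of marks
$y_i$ of $R_i$. Define
\[
V(\xi)=\min_{\mu\in\M(\xi)}\ \sum_{z\in S}\mu(z)W(z).
\]

\begin{lem}
\label{LV}
The function $V$ is well defined, continuous, and nondecreasing on $\Xi$.
If $\xi\in\rho(P)$, then $\theta W(\xi)\le V(\xi)\le W(\xi)$.
\end{lem}

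\begin{proof}
The unit mass at $\omega$ belongs to every $\M(\xi)$, because $y_i>n$
implies $p(y_i-\xi_i)=1$. Only the right-hand sides of \eqref{LP} depend
on $\xi$, and they are continuous and nonincreasing. So $V$ is
nondecreasing. The value of a bounded linear program is continuous on the
set of right-hand sides for which it is feasible, so $V$ is continuous.

If $\xi\in\rho(P)$, the unit mass at $\xi$ is feasible, which gives
$V(\xi)\le W(\xi)$. Now apply \eqref{LP} to the unit cell containing
$\xi$, with $y=\xi$. It shows that every feasible $\mu$ gives mass at
least $\theta$ to $\{z\mid z\ge\xi\}$, where $W\ge W(\xi)$.
\end{proof}

The intervals $[\theta W(\rho(y)),W(\rho(y))]$ that correspond to
different values $f_P(y)$ are disjoint and are ordered like those values.
Hence there is a continuous nondecreasing piecewise linear
$\psi:\R\to\R$, with at most $2n$ breakpoints, that equals $f_P(y)$ on
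the interval of $y$ for each $y\in P$. By Lemma~\ref{LV},
\begin{equation}
\label{ext}
f^{\rm a}(x)=\psi\bigl(V(\lfloor\rho(x)\rfloor)\bigr)
\qquad\text{and}\qquad
f^{\rm b}(x)=\psi\bigl(V(\rho(x))\bigr)
\end{equation}
are nondecreasing extensions of $f_P$, and $f^{\rm b}$ is continuous.
Here the floor is taken coordinatewise. It remains to count the pieces.

\subsection*{The constraints that matter}

Fix $\xi\in\Xi$ and a probability measure $\mu$ on $S$, not necessarily
feasible. For a dyadic interval $I$, put
\[
g_i(I)=\max_{y\text{ a mark of }I}
\bigl(\mu\{z\mid z_i<y\}-p(y-\xi_i)\bigr).
\]
Then \eqref{LP} says that $\sum_ig_i(R_i)\le K(R)$ for all cells $R$.

It is enough to check the cells containing $\xi$. Indeed, let $R'$ be the
smallest cell containing $R$ and $\xi$. Then $K(R')\le K(R)$, and we
claim that $g_i(R'_i)\ge g_i(R_i)$. This is clear if $\xi_i\in R_i$.
Otherwise $R_i$ and $\xi_i$ lie in different halves of $R'_i$; let $m$ be
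the midpoint of $R_i'$. If $R_i$ lies in the left half, its marks are at
most $m\le\xi_i$, and none is better than $m$. If $R_i$ lies in the right
half, each of its marks is either $m$ or exceeds $\xi_i+1$. A mark of the
latter kind contributes at most $0$, while $g_i(R'_i)\ge0$ because of the
left endpoint.

Let $I_i(s)$ be the dyadic interval of depth $s$ containing $\xi_i$. We
abbreviate
\[
K(j)=K(Q_j(\xi)),\qquad g_i(s)=g_i(I_i(s)),\qquad
\sigma(j)=K(j)-\sum_ig_i(j_i).
\]
We have shown that
\begin{equation}
\label{feas}
\mu\in\M(\xi)\iff\sigma(j)\ge0\text{ for all }j\in\{0,\dots,L\}^k .
\end{equation}

The function $g_i(s)$ is nondecreasing in $s$. Indeed, two marks of
$I_i(s)$ are the endpoints of $I_i(s+1)$, and the third either lies to
the left of both or exceeds $\xi_i+1$. Put
\[
w_i(s)=\mu\{z\mid z_i<I_i(s)^+\}-g_i(s).
\]
No mark exceeds the right endpoint, and $p$ vanishes for the left
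endpoint. Also, $g_i+w_i$ is nonincreasing. Therefore
\begin{equation}
\label{w}
0\le w_i(s)\le\mu\{z\mid z_i\in I_i(s)\},\qquad
g_i(s)-g_i(s')\le w_i(s')-w_i(s)\quad(s'\le s).
\end{equation}
Thus $w_i(s)$ bounds what $g_i$ can still gain beyond depth $s$.

For depth vectors $j\le q$, let
\[
E_q(j)=K(j)-K(q)+\sum_{i:\,j_i<q_i}\bigl(w_i(j_i)+\delta\bigr).
\]
Call $q$ \emph{affordable} if $E_q(j)\ge0$ for all $j\le q$. The vector
$0$ is affordable. Start with $q=0$. As long as some $q+e_i$ with $q_i<L$
is affordable, replace $q$ by the one with the least $i$. Denote by
$Q(\xi,\mu)$ the cell $Q_q(\xi)$ at which this procedure stops. The next
two lemmas show that this cell has a small cost, and that only the cells
containing it give relevant constraints.

\begin{lem}
\label{Lcheap}
If $q$ is affordable, then $K(q)\le\sqrt{2k}+2k\delta$.
\end{lem}

\begin{proof}
We go from $0$ to $q$ by unit steps. Let $c_i(s)$ be the total increase
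of $K$ during the first $s$ steps made in direction $i$. At a vector
$j\ne q$ we step in a direction $i$ that has the least $c_i(j_i)$ among
those with $j_i<q_i$. Then
\begin{equation}
\label{greedy}
\sum_ic_i(j_i)\le K(j)\qquad\text{for all }j\le q,
\end{equation}
with equality on the path. To see this, consider a step $h\to h+e_i$ of
the path. If $h_i<j_i$, submodularity gives
$K((h+e_i)\wedge j)-K(h\wedge j)\ge K(h+e_i)-K(h)$. The other steps do
not change $h\wedge j$. Summing over all steps yields \eqref{greedy}.

For $t>0$, let $j(t)$ be the first vector $j$ on the path such that
$c_i(j_i)\ge t$ for all $i$ with $j_i<q_i$. Every earlier step was made
in a direction with $c_i<t$. Hence $c_i(j_i(t))\le t+\delta$ for all $i$,
and $K(j(t))\le k(t+\delta)$. From $E_q(j(t))\ge0$ and \eqref{w} we get
\begin{equation}
\label{live}
K(q)-2k\delta-kt\ \le
\sum_{i:\,j_i(t)<q_i}\mu\{z\mid z_i\in I_i(j_i(t))\}.
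\end{equation}

For $z\in S$, let $d(z)$ be the largest $j\le q$ with $z\in Q_j(\xi)$. If
$z$ is counted in the $i$th term of \eqref{live}, then
$c_i(d_i(z))\ge t$. So the right-hand side of \eqref{live} is at most
\[
\Phi(t)=\sum_z\mu(z)\,\#\{i\mid c_i(d_i(z))\ge t\}.
\]
By \eqref{greedy} and Lemma~\ref{Lcost}(c),
\[
\int_0^\infty\Phi(t)\,dt=\sum_z\mu(z)\sum_ic_i(d_i(z))
\le\sum_z\mu(z)K(d(z))\le1 .
\]
If $\kappa=K(q)-2k\delta$ is positive, integrating \eqref{live} over
$0<t<\kappa/k$ gives $\kappa^2/(2k)\le1$.
\end{proof}

\begin{lem}
\label{Lslack}
Let $q$ be the depth of $Q(\xi,\mu)$. For every depth vector
$j\not\le q$ there is $j'\le q$ with $\sigma(j)>\sigma(j')$.
\end{lem}

\begin{proof}
We first show that for each $i$ with $q_i<L$ there is $h^i\le q$ with
\begin{equation}
\label{hi}
h^i_i<q_i\qquad\text{and}\qquad E_q(h^i)<\delta .
\end{equation}
The vector $q'=q+e_i$ is not affordable, so $E_{q'}(h)<0$ for some
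$h\le q'$. If $h_i=q_i+1$, submodularity gives
$K(h)-K(q')\ge K(h-e_i)-K(q)$, whence $E_{q'}(h)\ge E_q(h-e_i)\ge0$. If
$h_i=q_i$, then
\[
E_{q'}(h)=E_q(h)-\bigl(K(q')-K(q)\bigr)+w_i(q_i)+\delta\ge0 .
\]
Both cases are impossible. Thus $h_i<q_i$, and
$E_q(h)=E_{q'}(h)+K(q')-K(q)<\delta$. This proves \eqref{hi}.

Now let $J=\{i\mid j_i>q_i\}$, which is nonempty. Put $\bar\jmath=j\wedge q$
and $j'=\bar\jmath\wedge\bigwedge_{i\in J}h^i$. The function $E_q$ is
submodular, since it differs from $K$ by a sum of functions of single
coordinates. It is also nonnegative. Hence
$E_q(h\wedge h')\le E_q(h)+E_q(h')$ for all $h,h'\le q$, and \eqref{hi}
gives
\begin{equation}
\label{sub}
E_q(j')-E_q(\bar\jmath)<|J|\,\delta .
\end{equation}
Write the left-hand side as $K(j')-K(\bar\jmath)+\sum_i\Delta_i$, where
$\Delta_i$ is the contribution of coordinate $i$ to the sums in $E_q$.

For $i\in J$ we have $j'_i<q_i=\bar\jmath_i$, so by \eqref{w}
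\[
\Delta_i=w_i(j'_i)+\delta\ge g_i(j_i)-g_i(j'_i)+\delta .
\]
For $i\notin J$ we have $\bar\jmath_i=j_i$ and
\[
\Delta_i\ge w_i(j'_i)-w_i(j_i)\ge g_i(j_i)-g_i(j'_i).
\]
Here the first inequality is an equality unless $j'_i<j_i=q_i$, in which
case $\Delta_i=w_i(j_i')+\delta$. Substituting into \eqref{sub}, we
obtain
\[
\sum_i\bigl(g_i(j_i)-g_i(j'_i)\bigr)<K(\bar\jmath)-K(j')\le K(j)-K(j').
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tup}]
List $S$ as $z^1,z^2,\dots$, and order the measures on $S$
lexicographically by
\[
\Bigl(\sum_z\mu(z)W(z),\ \mu(z^1),\ \mu(z^2),\ \dots\Bigr).
\]
Let $\mu_\xi$ be the least element of the polytope $\M(\xi)$. It attains
$V(\xi)$. The sets
\[
\Xi_Q=\{\xi\in\Xi\mid Q(\xi,\mu_\xi)=Q\}\subseteq Q
\]
partition $\Xi$. By Lemma~\ref{Lcheap}, Lemma~\ref{Lcost}(d), and the
identity $\delta(L+A)=B+A$, the number of nonempty sets $\Xi_Q$ is
\begin{equation}
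\label{count}
O\bigl(2^{\sqrt{2k}\,L+3kB}\bigr)=O\bigl(n^{\sqrt{2k}+3k/T}\bigr).
\end{equation}
Fix a cell $Q$, of depth $q$. We describe $\Xi_Q$ in four steps.

\emph{Step 1: a local program.}
For $\xi\in Q\cap\Xi$, let $\M_Q(\xi)\supseteq\M(\xi)$ be the polytope of
probability measures defined by $\sigma(j)\ge0$ for $j\le q$ only. Let
$\mu^Q_\xi$ be its least element. We claim that
\begin{equation}
\label{local}
\xi\in\Xi_Q\iff Q(\xi,\mu^Q_\xi)=Q,
\qquad\text{and in this case }\ \mu_\xi=\mu^Q_\xi .
\end{equation}

Suppose $\xi\in\Xi_Q$. By \eqref{feas} and Lemma~\ref{Lslack}, all the
omitted constraints hold strictly at $\mu_\xi$. So the two polytopes
coincide near $\mu_\xi$. If $\M_Q(\xi)$ had an element smaller than
$\mu_\xi$, all interior points of the segment joining the two would also
be smaller, and those near $\mu_\xi$ would lie in $\M(\xi)$. Hence
$\mu_\xi=\mu^Q_\xi$.

Conversely, suppose $Q(\xi,\mu^Q_\xi)=Q$. By Lemma~\ref{Lslack},
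$\mu_\xi^Q$ satisfies the omitted constraints. So it lies in $\M(\xi)$
and equals $\mu_\xi$. This proves \eqref{local}.

\emph{Step 2: dependence on $\xi$.}
Let the \emph{profile} of $\xi\in Q\cap\Xi$ be the list of at most $2k$
numbers $p(y-\xi_i)$, where $y$ is a mark of $Q_i$ other than $Q_i^-$.
For any other mark $y$ of a dyadic interval containing $Q_i$, we have
$y\le Q_i^-$ or $y\ge Q_i^++1$, so $p(y-\xi_i)$ is constant on $Q$.
Consequently $\M_Q(\xi)$ and $\mu^Q_\xi$ depend only on the profile.

The profile also tells us which half of each side of length greater than
one contains $\xi_i$. Whether $Q(\xi,\mu)=Q$ is decided by the
affordability of the depth vectors $j+e_i$ with $j\le q$. This amounts to
$O(L^{2k})$ inequalities. They involve the numbers $w_l(s)$ with
$s\le q_l$, and the values of $K$ on cells determined by $Q$ and by those
halves. By \eqref{local}, membership in $\Xi_Q$ depends only on the
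profile, and so does the value of $V$ on $\Xi_Q$.

\emph{Step 3: part} (a).
Halve all sides of $Q$ of length greater than one. In each of the at most
$2^k$ resulting cells, all integer points of $\Xi$ have the same profile.
So either none of them is in $\Xi_Q$, or all are and $V$ is constant on
them. The preimage of a cell under $x\mapsto\lfloor\rho(x)\rfloor$ is a
box. By \eqref{count}, the function $f^{\rm a}$ of \eqref{ext} is as
required.

\emph{Step 4: part} (b).
The local program has bounded size. Indeed, $K(j)$ depends only on the
numbers $\lfloor j_i/B\rfloor$, and the $g_i$ are nondecreasing. So it
suffices to keep those $j\le q$ in which each $j_i$ equals $q_i$ or is
congruent to $-1$ modulo $B$. This leaves at most $(3(T+1))^k$
inequalities of the form \eqref{LP}. Their coefficients lie in
$\{0,\dots,k\}$ and do not depend on $\xi$.

Thus $S$ falls into $O(1)$ classes of points with identical coefficients.
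Mass can be moved freely within a class. Hence $\mu_\xi^Q$ charges at
most one point of each class, the one whose unit mass is least in our
order. We are left with $O(1)$ variables. Each basic solution of this
reduced program is an affine function of the profile, and $\mu_\xi^Q$ is
the least feasible basic solution. Which one that is depends on the signs
of $O(1)$ affine functions of the profile.

Now put $\xi=\rho(x)$, where $x$ lies in the box $\rho^{-1}(Q)$. Each
entry of the profile is a piecewise linear function of one coordinate of
$x$, with at most two breakpoints. So there is an arrangement of $O(1)$
hyperplanes such that the box is a union of its relatively open faces,
and on each of these faces the halves in Step~2 are fixed and the profile
and $\mu^Q_{\rho(x)}$ are affine in $x$. Include the coordinate
hyperplanes, so that no face contains a line.

Evaluate the $w_l(s)$, $s\le q_l$, at $\mu=\mu^Q_{\rho(x)}$. Each
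involves a maximum of at most three affine functions, so $O(L)$ more
hyperplanes make all of them affine on every face. Another $O(L^{2k})$
hyperplanes fix the outcomes of the inequalities of Step~2. By
\eqref{local}, $\rho^{-1}(\Xi_Q)$ is then a union of faces of an
arrangement of $O(L^{2k})$ hyperplanes, and $V\circ\rho$ is affine on
each of these faces.

The breakpoints of $\psi$ cut such a face, by parallel hyperplanes, into
at most $4n+1$ relatively open polyhedra on which $f^{\rm b}$ is affine.
Each polyhedron has $O(L^{2k})$ facets and contains no line. Triangulating
the cone over it in $\R^{k+1}$ partitions it into generalized simplices.
Their number, like the number of faces, is bounded by a polynomial in
$L$. Since $L=O(\log(n+1))$ and $3k/T<\eps$, part (b) follows from
\eqref{count}.

Finally, let $f_P$ be strictly increasing. Then
$f_P(x)-\eta\sum_ix_i$ is nondecreasing on $P$ for some $\eta>0$. Extend
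this function as above and add $\eta\sum_ix_i$.
\end{proof}

\subsection*{The lower bounds}

Write $[m]=\{1,\dots,m\}$. A \emph{discrete box} in $[m]^d$ is a product
of sets of consecutive integers. Call a real function on a finite set
\emph{$\Lambda$-flat} if it is identically zero, or if it has a constant
nonzero sign and its absolute value varies by a factor of at most
$\Lambda$.

\begin{lem}
\label{Lgrid}
For $d\ge0$ and $D\ge1$ there is $C=C(d,D)$ with the following property.
For every $m$ there are strictly increasing maps
$\tau_1,\dots,\tau_d:[m]\to(0,\infty)$ and a number $\Lambda\ge1$ such
that, for every polynomial $F$ in $d$ variables of degree at most $D$,
the grid $[m]^d$ splits into at most $C$ discrete boxes on each of which
$F(\tau_1(v_1),\dots,\tau_d(v_d))$ is $\Lambda$-flat.
\end{lem}

\begin{proof}
The case $d=0$ is trivial. Let $C'$, $\Lambda'$, and
$\tau_1,\dots,\tau_{d-1}$ serve for $d-1$. Put $H=2D\Lambda'$ and
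$\tau_d(v)=H^v$. Write $F=\sum_{e=0}^DF_ex_d^e$. By taking a common
refinement, split $[m]^{d-1}$ into at most $(C')^{D+1}$ discrete boxes on
which all the $F_e$ are $\Lambda'$-flat. Fix such a box $Y$, and let
$M_e$ be the maximum of $|F_e|$ on it. We may assume that some $M_e$ is
positive.

For $e\ne e'$ with $M_e,M_{e'}>0$, the equation
$M_eH^{ev}=M_{e'}H^{e'v}$ has one real root $v$. At most $D(D+1)$
integers lie at distance less than one from such a root. For each of
these integers $v\in[m]$, split $Y\times\{v\}$ by applying the induction
hypothesis to $F(\,\cdot\,,H^v)$.

The other elements of $[m]$ form at most $D(D+1)+1$ runs of consecutive
integers. On each run there is one index $e$ with
$M_eH^{ev}\ge H\cdot M_{e'}H^{e'v}$ for all $e'\ne e$. On the product of
$Y$ and the run, the $e$th term of $F$ has absolute value at least
$M_eH^{ev}/\Lambda'$. The other terms add up to at most
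$M_eH^{ev}/(2\Lambda')$ in absolute value. So $F$ is $\Lambda$-flat there
with $\Lambda=4\Lambda'H^{Dm}$.
\end{proof}

Let $2d\le k$, and let $m$ be even. For $v\in[m]^d$ put
\[
X(v)=\bigl(\tau_1(v_1),-\tau_1(v_1),\dots,
\tau_d(v_d),-\tau_d(v_d),0,\dots,0\bigr)\in\R^k .
\]
Let $Z$ be a piece of complexity $D$ of a function $f$, and let
$\lambda\in\R$. By the Tarski--Seidenberg theorem, applied with the
coefficients as parameters, the sets $Z\cap\{f<\lambda\}$ and
$Z\cap\{f\ge\lambda\}$ are defined by the signs of at most $D'$
polynomials of degree at most $D'$, where $D'=D'(k,D)$. Choose the
$\tau_l$ by Lemma~\ref{Lgrid} for the degree $D'$. Taking a common
refinement, we obtain the following.

\begin{itemize}
\item[$(\ast)$] If $\R^k$ is partitioned into $N$ pieces of complexity
$D$ of $f$, then each of the sets $\{v\mid f(X(v))<\lambda\}$ and
$\{v\mid f(X(v))\ge\lambda\}$ is a disjoint union of at most $C(k,D)N$
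discrete boxes. For a cover by $N$ pieces the same holds without
``disjoint''.
\end{itemize}

All our examples come from one construction. Let $\cA$ and $\cB$ be
families of partial assignments to $d$ bits, each fixing at most $r$
bits. Suppose that no member of a family extends another member of that
family, and that every member of $\cA$ contradicts every member of $\cB$.
We say that $v\in[m]^d$ \emph{satisfies} an assignment if the vector of
parities of $v$ extends it.

For each member of $\cA\cup\cB$ and each $v$ satisfying it, we form a
data point from $X(v)$. We keep the pairs of coordinates whose bits are
fixed. We replace the other pairs by $(-M,-M)$ for a member of $\cA$, and
by $(M,M)$ for a member of $\cB$. Here $M$ exceeds all values of the
$\tau_l$. Points from $\cA$ get the value $1$ and points from $\cB$ the
value $0$. The resulting set $P$ has at most $3^dm^r$ points.

It is a Pareto set. Two points that keep the same pair with different
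values are incomparable, and this covers points from different families.
Any other two distinct points come from compatible members of one family,
neither of which extends the other. Then each point keeps a pair that the
other replaces, so again they are incomparable. Moreover, every
nondecreasing extension $f$ of the data has
\begin{equation}
\label{force}
\begin{aligned}
f(X(v))&\ge1&&\text{if $v$ satisfies a member of }\cA,\\
f(X(v))&\le0&&\text{if $v$ satisfies a member of }\cB.
\end{aligned}
\end{equation}
Given $n$, we take the largest even $m$ with $3^dm^r\le n$, so that $m$
is of order $n^{1/r}$. Bounded values of $n$ are covered by decreasing
the constant $c$.

\begin{proof}[Proof of Theorem~\ref{Tlow}]
(a) Let $r=\lfloor\sqrt{k/2}\rfloor$, and arrange $d=r^2$ bits in a
square. A member of $\cA$ makes one whole row even. A member of $\cB$
makes one chosen entry in each row odd. By \eqref{force}, the set
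$Y=\{v\mid f(X(v))<1\}$ consists exactly of the $v$ with no all-even row.

The sum of $(-1)^{v_1+\dots+v_r}$ over $[m]^r$ is zero. Hence its sum
over the rows that are not all even is $-(m/2)^r$, and
\[
\Bigl|\sum_{v\in Y}(-1)^{v_1+\dots+v_d}\Bigr|=(m/2)^{r^2}.
\]
The corresponding sum over a discrete box is $0$ or $\pm1$. So a
partition of $Y$ needs at least $(m/2)^{r^2}$ discrete boxes. This number
is of order $n^r$, and $(\ast)$ completes the proof.

(b) We use the following result of Balodis et al.\ (2021, Section~3). For
every sufficiently large prime $q$ there is a partial Boolean function on
$d=2q^2$ bits with two properties.
\begin{itemize}
\item[(i)] Every $0$-input and every $1$-input extends a partial
assignment of at most $r=O(q\log q)$ bits, all of whose completions have
the same value. Such an assignment is called a certificate.
\item[(ii)] There are an input $\zeta$ and a number $s=\Omega(q^2)$ such
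that every partial assignment that agrees with $\zeta$ and fixes fewer
than $s$ bits extends both to a $0$-input and to a $1$-input.
\end{itemize}
Take the largest prime $q$ with $4q^2\le k$; it is of order $\sqrt k$ by
Bertrand's postulate. Let $\cA$ and $\cB$ consist of the minimal
$1$-certificates and the minimal $0$-certificates of size at most $r$.

Consider a discrete box provided by $(\ast)$, with $\lambda=1$, that
contains a point with parity vector $\zeta$. Each of its sides with more
than one element contains both parities. If fewer than $s$ sides were
singletons, then by (i), (ii), and \eqref{force} the box would meet both
$\{v\mid f(X(v))\ge1\}$ and $\{v\mid f(X(v))\le0\}$, which is impossible.
So the box has at most $m^{d-s}$ points. There are $(m/2)^d$ points with
parity vector $\zeta$, so at least $2^{-d}m^s$ boxes are needed to cover
them. This number is of order $n^{s/r}$, and $s/r\ge c_0\sqrt k/\log k$.
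\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pform}]
Let $d=\lfloor k/2\rfloor\ge2$ and $r=1$. Let $\cB$ be empty, and let
$\cA$ consist of the $d$ assignments that make one bit even. Give every
data point the value $\beta$ in place of $1$.

No data point dominates $X(v)$. So $b=+\infty$ there, and \eqref{cheb}
reduces to $f=\max\{a,\alpha\}+(\beta-\alpha)u_1$. We have
$a(X(v))=\beta$ if some $v_l$ is even, and $a(X(v))=-\infty$ otherwise.
Hence $f(X(v))<\beta$ exactly when all $v_l$ are odd. This set has
$(m/2)^d$ points and contains no discrete box with more than one point.
Apply $(\ast)$ with $\lambda=\beta$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{Cexp} and~\ref{Csep}]
Corollary~\ref{Cexp} is immediate from Theorems~\ref{Tup}(b)
and~\ref{Tlow}(a).

For Corollary~\ref{Csep}, embed the chains in $\R$. We may assume that
$Y\cup Z$ is nonempty. The function equal to $1$ on $Y$ and to $0$ on $Z$
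is nondecreasing. Extend it by Theorem~\ref{Tup}(a), and let
$U=\{x\in X\mid f(x)\ge1\}$. A minimal element of $U$ is the least point
of $X$ in its box. A maximal element of $X\setminus U$ is the greatest
point of $X$ in its box. So $\|U\|$ is at most the number of boxes.

For the lower bound, take the data from the proof of
Theorem~\ref{Tlow}(b). Let $Y$ and $Z$ be the sets of points with values
$1$ and $0$. Let $X$ be a finite product of chains in $\R^k$ containing
$P$ and all $X(v)$. A separating set $U$ and its complement are unions of
$\|U\|$ orthants of $X$ in total. The preimage of an orthant under
$v\mapsto X(v)$ is a discrete box, and the indicator of $U$ satisfies
\eqref{force}. The count in the proof of Theorem~\ref{Tlow}(b) now gives
$\|U\|\ge2^{-d}m^s$.
\end{proof}

\section*{References}

\begin{description}

\item[]
Balodis, K., S. Ben-David, M. G\"o\"os, S. Jain, and R. Kothari, 2021,
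Unambiguous DNFs and Alon--Saks--Seymour, Proceedings of the 62nd IEEE
Symposium on Foundations of Computer Science; arXiv:2102.08348.

\item[]
Bayer, D., I. Peeva, and B. Sturmfels, 1998, Monomial resolutions,
Mathematical Research Letters 5, 31--46.

\item[]
Bukh, B., J. Matou\v sek, and G. Nivasch, 2011, Lower bounds for weak
epsilon-nets and stair-convexity, Israel Journal of Mathematics 182,
199--228.

\item[]
Chebotarev, P., 2005, Extending utility representations of partial
orders, arXiv:math/0508199.

\item[]
Chebotarev, P., 2023, Updating utility functions on preordered sets,
Mathematics 11, 4688.

\item[]
Edmonds, J., 1970, Submodular functions, matroids, and certain polyhedra,
in: Combinatorial Structures and Their Applications (Gordon and Breach,
New York), 69--87.

\item[]
Evren, \"O. and F. H\"usseinov, 2021, Extension of monotonic functions
and representation of preferences, Mathematics of Operations Research 46,
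1430--1451.

\item[]
Jukna, S., A. Razborov, P. Savick\'y, and I. Wegener, 1999, On P versus
NP\,$\cap$\,co-NP for decision trees and read-once branching programs,
Computational Complexity 8, 357--370.

\item[]
Kaplan, H., N. Rubin, M. Sharir, and E. Verbin, 2008, Efficient colored
orthogonal range counting, SIAM Journal on Computing 38, 982--1011.

\item[]
Marx, D., 2013, Tractable hypergraph properties for constraint
satisfaction and conjunctive queries, Journal of the ACM 60, Article 42.

\item[]
Mikulincer, D. and D. Reichman, 2022, Size and depth of monotone neural
networks: interpolation and approximation, arXiv:2207.05275.

\item[]
Ok, E.A., 2023, Monotonic extensions of Lipschitz maps, arXiv:2305.00511.

\item[]
Potharst, R. and A.J. Feelders, 2002, Classification trees for problems
with monotonicity constraints, SIGKDD Explorations 4(1), 1--10.

\item[]
Zhang, Z. and R.W. Yeung, 1998, On characterization of entropy function
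via information inequalities, IEEE Transactions on Information Theory 44,
1440--1452.

\end{description}

\end{document}
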